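\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[a4paper,margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\mathbin{\bar\otimes}}
\newcommand{\ko}[2]{|#1\rangle\langle #2|}
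\DeclareMathOperator{\dist}{dist}

\title{Boolean Cumulants and Freeness without a Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Free probability, Boolean cumulants, faithful states, properly infinite von Neumann algebras}
\subjclass[2020]{Primary: 46L54. Secondary: 46L10.}

\begin{document}

\begin{abstract}
Lehner and Szpojankowski proved that two subalgebras of a tracial probability space are free as soon as all Boolean cumulants vanish whose first and last arguments come from different subalgebras. We show that this criterion fails badly when the trace is replaced by a faithful normal state. Every properly infinite von Neumann algebra with separable predual, including $\IB(\ell^2)$, is generated by two elements which are semicircular and satisfy the criterion in some faithful normal state. Such states are norm dense among the normal states. In the other direction, if two diffuse subalgebras satisfy the criterion in a faithful normal state, then the finite part of the algebra they generate is zero or a II$_1$ factor without property~$\Gamma$. Hence an injective von Neumann algebra with separable predual is generated by such a pair if and only if it is properly infinite.
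\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Outline}

Voiculescu's free independence \cite{V85} describes the position of two algebras inside their reduced free product. The usual combinatorial test for it is due to Speicher \cite{Sp} and uses free cumulants. The simpler Boolean cumulants $\beta_n$ can serve the same purpose, as was found in \cite{FMNS,JL}.

The shortest test of this kind is the starting point of the free integral calculus of Lehner and Szpojankowski \cite{LS}. Following them, we say that self-adjoint subsets $\A,\B$ of a probability space $(\M,\varphi)$ have vanishing \emph{cyclically alternating cumulants}, or \emph{property $(CAC)$}, if
\begin{equation}\label{eq:CAC}
\beta_n(u_1,u_2,\dots,u_n)=0
\qquad\text{for } n\ge2,\quad u_i\in\A\cup\B,\quad u_1\in\A,\quad u_n\in\B .
\end{equation}
By \cite[Theorem~1.1]{LS}, if $\varphi$ is a trace, then two subalgebras are free if and only if they have property $(CAC)$. This is a cumulant form of Voiculescu's characterization of freeness by the vanishing of the liberation gradient \cite{V99}.

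We ask how much of this theorem remains for states which are not traces. Some hypothesis is needed, since conditionally free variables \cite{BLS} also have property $(CAC)$; see \cite[Remark~3.8]{LS} and the sequel \cite{CLS}. Such states can be faithful. Indeed, Fevrier, Nica and Szpojankowski \cite[Theorem~1.7]{FNS} showed that variables $a,b$ which are free for a trace $\tau$ are conditionally free for the states $\tau(f(a)\,\cdot\,)$. In these examples, however, the algebra is still a free product and only the state has been changed. We know of no faithful example of a different kind in the literature. One might therefore expect that property $(CAC)$ in a faithful normal state forces the generated algebra to be a free product, or at least to be non-amenable.

Our main result is that among properly infinite algebras it imposes no restriction at all. Throughout the paper von Neumann algebras have separable preduals.

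\begin{theorem}[Every properly infinite algebra occurs]\label{thm:all}
Let $\M$ be a properly infinite von Neumann algebra. There are a faithful normal state $\varphi$ on $\M$ and self-adjoint elements $a,b$ with $W^*(a,b)=\M$ which are standard semicircular and have property $(CAC)$ with respect to $\varphi$.
\end{theorem}

The hypothesis on $\M$ cannot be removed.

\begin{theorem}[The finite part]\label{thm:finite}
Let $\M$ be generated by diffuse von Neumann subalgebras $\A,\B$ which have property $(CAC)$ with respect to a faithful normal state. Then the largest finite direct summand of $\M$ is either zero or a II$_1$ factor without property $\Gamma$.
\end{theorem}

An injective II$_1$ factor is hyperfinite \cite{Co} and so has property $\Gamma$. The two theorems therefore settle the injective case.

\begin{corollary}\label{cor:inj}
An injective von Neumann algebra is generated by two diffuse subalgebras with property $(CAC)$ in some faithful normal state if and only if it is properly infinite.
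\end{corollary}

We also record a hypothesis which does replace traciality. For a faithful normal state, freeness is equivalent to property $(CAC)$ together with the existence of state preserving conditional expectations onto both subalgebras (Proposition~\ref{prop:exp}).

The construction behind Theorem~\ref{thm:all} has three steps.
\begin{enumerate}[(i)]
\item Express property $(CAC)$ by two subspaces, one invariant under $\A$ and the other under $\B$, which differ by one dimension.
\item Perturb the pair $(\A,\B)$ on a Fock space and tilt the two subspaces, so that the support of the state grows in a prescribed direction. Property $(CAC)$ is preserved exactly, and the generated algebra is only tensored with a type I factor.
\item Use Baire's theorem to obtain faithfulness and generation simultaneously.
\end{enumerate}

Several of our tools have familiar models. For a free product of groups, the subspaces in (i) come from the two halves of a tree, as in the construction of Julg and Valette \cite{JV} and the random walk picture of \cite[Remark~3.6]{LS}. Operators which commute with one algebra, and with the other up to finite rank, are variants of Voiculescu's dual systems \cite{V98}. Theorem~\ref{thm:finite} is in the spirit of Dabrowski's theorem \cite{Da} that finite free Fisher information excludes property~$\Gamma$, and its proof adapts his integration by parts estimate. Dabrowski and Ioana \cite{DI} exclude property~$\Gamma$ under finite liberation Fisher information, when one subalgebra is diffuse and another is a non-amenable factor.

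Section~\ref{sec:prelim} contains the preliminaries and step (i). In Section~\ref{sec:restr} we prove Proposition~\ref{prop:exp} and Theorem~\ref{thm:finite}; these are not used later. Step (ii) occupies Section~\ref{sec:calc} and step (iii) Section~\ref{sec:baire}. Section~\ref{sec:ex} gives explicit examples in II$_1$ factors.

\subsection{Generating pairs in properly infinite algebras}

We shall prove a more precise statement, in which both the state and finitely many joint moments are prescribed up to a small error.

\begin{theorem}[Density of faithful generating pairs]\label{thm:main}
Let $\M$ be a properly infinite von Neumann algebra and $\varphi_0$ a normal state on $\M$. Let $a_0,b_0$ be self-adjoint contractions with property $(CAC)$ in some $C^*$-probability space with state $\mu$. For every $\eps>0$ and $d\in\mathbb N$ there are a faithful normal state $\varphi$ on $\M$ and self-adjoint contractions $a,b\in\M$ such that
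\begin{enumerate}[(i)]
\item $W^*(a,b)=\M$;
\item $W^*(a)$ and $W^*(b)$ have property $(CAC)$ with respect to $\varphi$;
\item the distributions of $a$ and $b$ have no atoms;
\item $\|\varphi-\varphi_0\|<\eps$, and $|\varphi(w(a,b))-\mu(w(a_0,b_0))|<\eps$ for all words $w$ of length at most $d$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item[]
\item By faithfulness and (iii), both $(W^*(a),\varphi)$ and $(W^*(b),\varphi)$ are isomorphic to $L^\infty[0,1]$ with Lebesgue measure. Each is thus generated by a standard semicircular element, and Theorem~\ref{thm:all} follows.
\item The theorem gives a dense set of states. We do not know whether every faithful normal state on $\M$ occurs.
\end{enumerate}
\end{remark}

\begin{example}
Take $\M=\IB(\ell^2)$ and $a_0,b_0$ free. We obtain an irreducible pair of self-adjoint operators without eigenvalues and a density matrix with trivial kernel for which all cumulants \eqref{eq:CAC} vanish. The moments up to order $d$ are as close to the free ones as we wish. Yet $a$ and $b$ are not free in any normal state, since the GNS representation of such a state would map $\IB(\ell^2)$ onto the free group factor $L(\mathbb F_2)$.
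\end{example}

\section{Preliminaries}\label{sec:prelim}

\subsection{Von Neumann algebras}

Hilbert spaces are separable, inner products are linear in the first argument, and subalgebras are unital. We write $[S]$ for the closed linear span of $S$ and $\ko v\eta$ for the operator $\zeta\mapsto\langle\zeta,\eta\rangle v$, and we put $p_\xi=\ko\xi\xi$. Whenever $E$ is a Hilbert space with a distinguished unit vector $e_0$, we identify $H$ with the subspace $e_0\otimes H$ of $E\otimes H$.

\begin{lemma}\label{lem:U}
Let $\M\subseteq\IB(H)$ be properly infinite. There are unitaries $U_n:E\otimes H\to H$ such that $U_n(1\otimes m)=mU_n$ for $m\in\M'$ and $U_n^*\zeta\to\zeta$ for $\zeta\in H$. In particular $U_n(\IB(E)\vt\M)U_n^*=\M$.
\end{lemma}

\begin{proof}
Write $H=\ell^2\otimes H_0$ with $\IB(\ell^2)\otimes1\subseteq\M$, and let $(\delta_k)$ be the standard basis of $\ell^2$. Put $U_n=u_n\otimes1$, where $u_n:E\otimes\ell^2\to\ell^2$ is a unitary with $u_n(e_0\otimes\delta_k)=\delta_k$ for $k\le n$.
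\end{proof}

\subsection{Boolean cumulants}

The Boolean cumulants of a state $\varphi$ are determined by
\begin{equation}\label{eq:rec}
\varphi(u_1\dotsm u_n)=\sum_{k=1}^n\beta_k(u_1,\dots,u_k)\,\varphi(u_{k+1}\dotsm u_n).
\end{equation}
If $\varphi$ is the vector state of a unit vector $\xi$ and $q=1-p_\xi$, then
\begin{equation}\label{eq:beta}
\beta_n(u_1,\dots,u_n)=\langle u_1qu_2q\dotsm qu_n\xi,\xi\rangle .
\end{equation}
To see this, insert $1=q+p_\xi$ between the factors of $u_1\dotsm u_n$ and sort the terms by the leftmost occurrence of $p_\xi$. Taking adjoints in \eqref{eq:beta} shows that property $(CAC)$ is symmetric in $\A$ and $\B$.

\subsection{Main idea: cuts and links}

\begin{definition}
Let $\A,\B$ be self-adjoint subsets of $\IB(H)$. A \emph{link} for $(\A,\B)$ is a pair $(X,Y)\in\A'\times\B'$. Its \emph{defect} is $Y-X$. A \emph{cut} at a unit vector $\xi$ is a link $(P,Q)$ consisting of projections with $Q-P=p_\xi$. If a cut at $\xi$ exists, we call $\xi$ a \emph{cut vector}.
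\end{definition}

Links form a $*$-algebra under componentwise operations. The links with defect zero are the pairs $(m,m)$ with $m\in(\A\cup\B)'$. If $(P,Q)$ is a cut at $\xi$, then $P\xi=0$, and $(1-Q,1-P)$ is a cut at $\xi$ for $(\B,\A)$.

\begin{lemma}\label{lem:cut}
The sets $\A,\B$ have property $(CAC)$ in the vector state of $\xi$ if and only if $\xi$ is a cut vector. In particular, the property passes to the von Neumann algebras $\A''$ and $\B''$.
\end{lemma}

\begin{proof}
Let $(P,Q)$ be a cut at $\xi$. The space $PH$ contains $qb\xi$ for $b\in\B$ and is invariant under $qu$ for all $u\in\A\cup\B$. It is also $\A$-invariant and orthogonal to $\xi$. Thus \eqref{eq:beta} gives \eqref{eq:CAC}.

Conversely, let $L$ be the closed span of the vectors $qu_2\dotsm qu_n\xi$ with $n\ge2$, $u_i\in\A\cup\B$ and $u_n\in\B$. Then $L\perp\xi$, and $L\oplus\IC\xi$ is $\B$-invariant. Property $(CAC)$ says that $aL\perp\xi$ for $a\in\A$. Hence $aL=qaL\subseteq L$, and the projections onto $L$ and $L\oplus\IC\xi$ form a cut.
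\end{proof}

\section{What remains of freeness}\label{sec:restr}

\subsection{Conditional expectations}

\begin{proposition}\label{prop:exp}
Let $\varphi$ be a faithful normal state on $\M=\A\vee\B$. The von Neumann subalgebras $\A,\B$ are free if and only if they have property $(CAC)$ and both are ranges of $\varphi$-preserving conditional expectations.
\end{proposition}

\begin{proof}
Free subalgebras have property $(CAC)$ by \cite[Lemma~3.5]{LS}. They generate their reduced free product, in which the two expectations exist \cite{VDN}.

For the converse we show by induction on $n$ that $\varphi(u_1\dotsm u_n)=0$ for alternating centered $u_i$. The case $n=1$ is trivial. By \eqref{eq:rec} and the induction hypothesis, $\varphi(u_1\dotsm u_n)=\beta_n(u_1,\dots,u_n)$, and this vanishes for even $n$. Let $n\ge3$ be odd, say $u_1,u_n\in\B$, and put $w=u_2\dotsm u_{n-1}$. The induction hypothesis gives $\varphi(wb)=0$ for every $b\in\B$, so $\IE_\B[w]=0$ by faithfulness. Therefore $\varphi(u_1wu_n)=\varphi(u_1\IE_\B[w]u_n)=0$.
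\end{proof}

\subsection{The finite part}

We now prove Theorem~\ref{thm:finite}. Take a cut in the GNS representation and compress it by the largest finite central projection, which we may assume to be nonzero. After renaming the compressed algebras we are in the following situation.

The algebra $\M=\A\vee\B$ has a faithful normal tracial state $\tau$ and acts on $L^2(\M,\tau)$, and $\A,\B$ are diffuse. There is a link $(S,S+p_\xi)$ of contractions. Here $\xi\in L^2(\M,\tau)$ is the square root of the density of the compressed state, so it is a positive operator with trivial kernel.

Let $\rho(x)$ denote right multiplication by $x$, so that $\M'=\rho(\M)$. For a unitary $y\in\M$ and a bounded operator $X$ on $L^2(\M,\tau)$ put
\[
\Lambda_y(X)=\langle Xy,y\rangle-\langle X1,1\rangle .
\]
This functional has norm at most $2$ and vanishes on $\M'$. For a projection $f\in\M$ we have
\begin{equation}\label{eq:cutoff}
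|\Lambda_y(\rho(1-f)X)|,\ |\Lambda_y(X\rho(1-f))|\le2\|X\|\,\|1-f\|_2 .
\end{equation}

\begin{lemma}\label{lem:small}
Let $(X_n,Y_n)$ be a bounded sequence of links whose defects $R_n$ have rank at most $r$ and tend to zero in norm. Then $\sup_y|\Lambda_y(X_n)|\to0$.
\end{lemma}

\begin{proof}
Write $R_n=\sum_{i=1}^r\ko{\alpha_{i,n}}{\alpha_{r+i,n}}$ with $\|\alpha_{i,n}\|_2\to0$ for $1\le i\le 2r$. The operators affiliated with $\M$ form a topological algebra for convergence in measure \cite{Ne}, so $\xi^{-1}\alpha_{i,n}\to0$ in measure. Thus there are projections $f_n\in\M$ with $\tau(f_n)\to1$ such that the operators $x_{i,n}=\xi^{-1}\alpha_{i,n}f_n$ are bounded and tend to zero in norm. We have
\[
\rho(f_n)R_n\rho(f_n)=\sum_{i=1}^r\rho(x_{i,n})\,p_\xi\,\rho(x_{r+i,n})^* .
\]
Two links with the same defect differ by an element of $\M'$. Hence
\[
\Lambda_y\bigl(\rho(f_n)X_n\rho(f_n)\bigr)=\sum_{i=1}^r\Lambda_y\bigl(\rho(x_{i,n})S\rho(x_{r+i,n})^*\bigr),
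\]
which tends to zero uniformly in $y$. Now apply \eqref{eq:cutoff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $y_n\in\M$ be unitaries with $\|xy_n-y_nx\|_2\to0$ for all $x\in\M$. We claim that $\Lambda_{y_n}(S)\to0$.

Let $f\in\M$ be a projection for which $h=(S1)f$ is bounded. Such projections exist with $\|1-f\|_2$ arbitrarily small. Put $D=\rho(f)S-\rho(h)$ and $R=\rho(f)p_\xi$. Then $(D,D+R)$ is a link and $D1=0$.

Choose a Haar unitary $u\in(\A,\tau)$ and let $V=\rho(u)$. Then $V^m\to0$ weakly as $|m|\to\infty$. For $x$ in the algebra generated by $\A$ and $\B$ the commutator $[D,x]$ has finite rank, so
\[
DV^mx=[D,x]u^m+xu^mD1=[D,x]u^m\longrightarrow0 .
\]
These $x$ are dense in $L^2(\M,\tau)$, and therefore $DV^m\to0$ strongly.

The operator $X_m=DV^mD^*V^{-m}$ is the first component of a link with defect
\[
(DV^mR^*+RV^mD^*+RV^mR^*)V^{-m}.
\]
This defect has rank at most $3$ and tends to zero in norm. Moreover $X_m^*1=V^mDV^{-m}D^*1\to0$. By Lemma~\ref{lem:small},
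\[
\gamma_m:=\sup_y|\langle X_my,y\rangle|\longrightarrow0\qquad(|m|\to\infty).
\]
Put $D_k=V^kDV^{-k}$. Since $D_kD_l^*=V^kX_{l-k}V^{-k}$, for every unitary $y\in\M$ we get
\begin{equation}\label{eq:avg}
\Bigl\|\frac1N\sum_{k=1}^ND_k^*y\Bigr\|_2^2\le\frac1N\sum_{|m|<N}\gamma_m .
\end{equation}
On the other hand $D$ commutes with left multiplication by $u$. For fixed $k$ and $n\to\infty$ this gives
\[
\langle D_ky_n,y_n\rangle=\langle D(y_nu^{-k}),y_nu^{-k}\rangle=\langle Dy_n,y_n\rangle+o(1).
\]
Average over $k\le N$, use \eqref{eq:avg}, and let first $n$ and then $N$ tend to infinity. We obtain $\Lambda_{y_n}(D)=\langle Dy_n,y_n\rangle\to0$. By \eqref{eq:cutoff}, $\limsup_n|\Lambda_{y_n}(S)|\le2\|1-f\|_2$, and the claim follows.

The pair $(-S-p_\xi,-S)$ is a link for $(\B,\A)$ with defect $p_\xi$, so the same argument gives $\Lambda_{y_n}(S+p_\xi)\to0$. Subtracting, we find $|\tau(\xi y_n)|\to\tau(\xi)$. Thus $|\psi(y_n)|\to1$ for the faithful normal state $\psi=\tau(\xi\,\cdot\,)/\tau(\xi)$, and consequently $y_n-\psi(y_n)\to0$ strongly.

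Constant sequences show that $\M$ is a factor, and it is of type II$_1$ because $\A$ is diffuse. General sequences show that it does not have property $\Gamma$.
\end{proof}

\section{Calculus for cuts and links}\label{sec:calc}

In this section $\A,\B$ are von Neumann algebras on a Hilbert space $H$, and $\M=\A\vee\B$. A vector $\xi$ defines a faithful state on $\M$ exactly when $\M'\xi$ is dense. Our aim is therefore to bring a given vector close to $\M'\xi$ while keeping a cut at $\xi$.

\subsection{Extensions}

\begin{definition}\label{def:ext}
An \emph{$\eps$-extension} of $(\A,\B)$ is a pair of von Neumann algebras $(\tilde\A,\tilde\B)$ on a space $\tilde H=E\otimes H\supseteq H$ with the following properties.
\begin{enumerate}
\item[(E1)] $\tilde\A\vee\tilde\B=\IB(E)\vt\M$.
\item[(E2)] For every self-adjoint contraction $a\in\A$ there is a self-adjoint contraction $\tilde a\in\tilde\A$ with $\|\tilde a|_H-a\|\le\eps$. The same holds for $\B$ and $\tilde\B$.
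\item[(E3)] Every link $(X,Y)$ for $(\A,\B)$ lifts to a link $(X\oplus W,Y\oplus W)$ for $(\tilde\A,\tilde\B)$. Here $W$ acts on $\tilde H\ominus H$ and is a projection if $X$ and $Y$ are projections.
\end{enumerate}
\end{definition}

The definition is symmetric in the two algebras. An $\eps'$-extension of an $\eps$-extension is an $(\eps+\eps')$-extension. By (E3), cut vectors remain cut vectors. By (E1), the commutant of an extension is $1\otimes\M'$, and we continue to denote it by $\M'$.

\begin{lemma}[Amplification]\label{lem:amp}
The algebras
\[
\tilde\A=\IB(E)\vt\A,\qquad\tilde\B=\B\oplus\bigl(\IB(e_0^\perp)\vt\A\bigr)
\]
form a $0$-extension, in which the lift of a link $(X,Y)$ has first component $1\otimes X$.
\end{lemma}

\begin{proof}
Properties (E1) and (E2) are clear. In (E3) take $W=1\otimes X$ on $e_0^\perp\otimes H$.
\end{proof}

\subsection{Links with a prescribed defect}

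The next proposition is the main step. It creates a new link without enlarging the commutant of the generated algebra.

\begin{proposition}\label{prop:fock}
Let $v,\eta\in H$ be nonzero. Suppose that $\A\cap\B$ contains matrix units $(e_{ij})_{i,j=1}^2$, where $e_{11}+e_{22}$ need not be $1$, such that
\begin{equation}\label{eq:fresh}
e_{11}v=e_{22}v=e_{22}\eta=0,\qquad\eta\in[\M e_{11}\eta].
\end{equation}
Then for $0<\eps\le1/2$ there is a $6\eps$-extension which has a link with defect $\ko v\eta$, both of whose components have norm at most $3\|v\|\|\eta\|/\eps$.
\end{proposition}

\begin{proof}
We may assume $\|v\|=\|\eta\|=1$.

\emph{The Fock space.} Consider the $\M$-module $L=[\M\eta]\oplus[\M v]$, an external direct sum. Let $\iota_j:H\to L$ be the orthogonal projection onto the $j$-th summand followed by its inclusion in $L$. Both maps commute with $\M$. Put
\[
\tilde H=\F(L)\otimes H=\bigoplus_{m\ge0}L^{\otimes m}\otimes H,
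\]
where the vacuum of the full Fock space $\F(L)$ plays the role of $e_0$. For $x\in\M$ let $\lambda(x)$ act on the leftmost tensor factor, which is $H$ when $m=0$. For $\zeta\in H$ define left and right creation operators by
\[
\ell_j(\zeta)(\omega\otimes\kappa)=\iota_j\zeta\otimes\omega\otimes\kappa,\qquad
r_j(\zeta)(\omega\otimes\kappa)=\omega\otimes\iota_j\kappa\otimes\zeta
\qquad(\omega\in L^{\otimes m},\ \kappa\in H).
\]
Then $\lambda(x)\ell_j(\zeta)=\ell_j(x\zeta)$. The right creation operators commute with $\lambda(\M)$ and with the left creation operators.

The operators $\ell_1=\ell_1(\eta)$ and $\ell_2=\ell_2(v)$ are isometries with orthogonal ranges. Their adjoints commute with $r_j(\zeta)$ on all summands with $m\ge1$. Evaluation on the summand $m=0$ gives
\[
[\ell_1^*,r_j(\zeta)]=\delta_{1j}\ko\zeta\eta,\qquad[\ell_2^*,r_j(\zeta)]=\delta_{2j}\ko\zeta v .
\]
With $R=\ko v\eta$ and $T=r_1(v)+r_2(\eta)^*$ we therefore have
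\begin{equation}\label{eq:comm}
[\ell_1^*,T]=R,\qquad[\ell_2^*,T^*]=R^*,\qquad[\ell_1^*,T^*]=[\ell_2^*,T]=0 .
\end{equation}

\emph{The algebras.} Put
\[
c=\ell_1+\ell_2^*,\qquad Z=1+\eps(\ell_1^*+\ell_2^*),\qquad\N=W^*(\lambda(\B),c).
\]
The operator $Z$ is invertible because $\|Z-1\|=\sqrt2\,\eps<1$. Moreover
\[
ZZ^*=1+2\eps^2+\eps(c+c^*)\in\N .
\]
Hence, with the unitary $U=(ZZ^*)^{-1/2}Z$, we can define von Neumann algebras by
\[
\tilde\A=\lambda(\A),\qquad\tilde\B=U^*\N U=Z^{-1}\N Z=Z^*\N Z .
\]

\emph{The new link.} By \eqref{eq:comm} and its adjoints, $[c,T]=0$ and $[c,T^*]=-R^*+R^*=0$. So $T$ commutes with $\N$ as well as with $\tilde\A$. Since $Z$ is the identity on $H$, we have $[Z,T]=\eps R=\eps ZR$. This means that
\[
T-\eps R=Z^{-1}TZ\in\tilde\B' .
\]
Thus $(-T/\eps,\,R-T/\eps)$ is a link with defect $R$. The norm bound follows from $\|T\|\le2$.

\emph{Property (E2).} Take $\tilde a=\lambda(a)$ and $\tilde b=U^*\lambda(b)U$. Since $\|U-1\|\le2\|Z-1\|$, we have $\|\tilde b-\lambda(b)\|\le4\sqrt2\,\eps\le6\eps$.

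\emph{Property (E3).} Given a link $(X,Y)$, write $1\otimes Y=Y\oplus W$. This operator commutes with $\lambda(\B)$, $\ell_j$ and $\ell_j^*$, and hence with $\tilde\B$. On $\tilde H\ominus H$ the operators $W$ and $\lambda(a)$ act on different tensor factors, so $X\oplus W\in\tilde\A'$.

\emph{Property (E1).} Let $\tilde\M=\tilde\A\vee\tilde\B$. We first show that $Z\in\tilde\M$. By \eqref{eq:fresh},
\[
\lambda(e_{12})Z^*=\lambda(e_{12}),\qquad\lambda(e_{11})Z^*=\lambda(e_{11})+\eps\,\ell_1(e_{11}\eta).
\]
The matrix units belong to both $\A$ and $\B$, and so
\begin{align*}
\lambda(e_{11})Z&=\lambda(e_{12})\cdot Z^*\lambda(e_{21})Z\in\tilde\M,\\
\eps\,\ell_1(e_{11}\eta)Z&=\lambda(e_{11})\cdot Z^*Z-\lambda(e_{11})Z\in\tilde\M .
\end{align*}
Thus $e_{11}\eta$ lies in the closed subspace
\[
K=\{\zeta\in H:\ell_1(\zeta)Z\in\tilde\M\}.
\]
Left multiplication by $\lambda(\A)$ shows that $K$ is $\A$-invariant. From $Z\ell_1(\zeta)=\ell_1(\zeta)+\eps\langle\zeta,\eta\rangle$ we get
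\[
\ell_1(\zeta)Z=Z^{-1}\ell_1(\zeta)Z+\eps\langle\zeta,\eta\rangle .
\]
So $\zeta\in K$ if and only if $Z^{-1}\ell_1(\zeta)Z\in\tilde\M$. Left multiplication by $Z^{-1}\lambda(\B)Z$ now shows that $K$ is $\B$-invariant as well. By \eqref{eq:fresh} it contains $\eta$, that is, $Z^{-1}\ell_1Z\in\tilde\M$. Then $\tilde\M$ also contains
\[
Z^{-1}\ell_1^*Z=(Z^*Z)^{-1}(Z^{-1}\ell_1Z)^*(Z^*Z)
\quad\text{and}\quad
Z^{-1}\ell_2^*Z=Z^{-1}cZ-Z^{-1}\ell_1Z .
\]
Therefore $Z=1+\eps Z^{-1}(\ell_1^*+\ell_2^*)Z\in\tilde\M$.

It follows that $\tilde\M=W^*(\lambda(\M),\ell_1,\ell_2)$, which is contained in $\IB(\F(L))\vt\M$. By the choice of $L$, the algebra $\tilde\M$ contains all left creation operators, and these generate $\IB(\F(L))\otimes1$. In particular it contains the projection onto $H$, on which $\lambda(\M)$ acts as $\M$. This proves (E1).
\end{proof}

In the next lemma we amplify first, in order to meet hypothesis \eqref{eq:fresh}.

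\begin{lemma}\label{lem:adjust}
Let $\xi$ be a cut vector and $(X,Y)$ a link with defect $\ko v\eta$, where $\|v\|=1$ and $\eta=0$ is allowed. Let $0<\eps\le1/2$ and $\delta>0$. There is a $6\eps$-extension with a cut $(\tilde P,\tilde Q)$ at $\xi$ and a link $(\tilde X,\tilde Y)$ with defect $\ko v{\tilde\eta}$, such that
\[
\tilde P\tilde\eta=0,\qquad\|\tilde\eta-\xi\|=\delta,\qquad
\|\tilde Y\xi-Y\xi\|\le\frac3\eps\bigl(\|\eta-\xi\|+\delta\bigr).
\]
\end{lemma}

\begin{proof}
Let $z\in\M'$ be the projection onto $[\M\xi]$. Replacing $(X,Y)$ by $(Xz,Yz)$ replaces $\eta$ by $z\eta$. This does not change $Y\xi$ and does not increase $\|\eta-\xi\|$. So we may assume $\eta\in[\M\xi]$.

Apply Lemma~\ref{lem:amp} with $E=\IC^3$ and its basis $e_0,e_1,e_2$. Both amplified algebras contain the matrix units $e_{ij}\otimes1$ with $i,j\in\{1,2\}$. The vectors
\[
v=e_0\otimes v,\qquad\eta'=e_0\otimes(\xi-\eta)+\delta\,e_1\otimes\xi
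\]
satisfy \eqref{eq:fresh}, because $e_1\otimes\xi$ generates $\IC^3\otimes[\M\xi]$ under $M_3(\IC)\otimes\M$. Proposition~\ref{prop:fock} gives a further extension and a link with defect $\ko v{\eta'}$. Let $(\tilde X,\tilde Y)$ be the sum of this link and the lift of $(X,Y)$. Then
\[
\tilde\eta=\eta+\eta'=(e_0+\delta e_1)\otimes\xi,\qquad\|\tilde Y\xi-Y\xi\|\le3\|\eta'\|/\eps .
\]
Finally let $(\tilde P,\tilde Q)$ be the lift of a cut $(P,Q)$ at $\xi$. On $\IC^3\otimes H$ we have $\tilde P=1\otimes P$, so $\tilde P\tilde\eta=0$.
\end{proof}

\subsection{Moving the cut vector}

\begin{assumption}
For the rest of this section $\M'$ is properly infinite. This condition passes to extensions.
\end{assumption}

\begin{lemma}\label{lem:move}
Let $(P,Q)$ be a cut at $\xi$ and let $(X,Y)$ be a link with $(Y-X)P=0$. For every $\delta>0$ there is a cut vector $\xi'\in H$ for $(\A,\B)$ with
\[
\|\xi'-\xi\|<\delta,\qquad\dist(Y\xi,\M'\xi')<\delta .
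\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:U}, applied to $\M'$ with $E=\IC^2$, gives isometries $s_0,s_1\in\M'$ with orthogonal ranges and $\|s_0\xi-\xi\|<\delta$. For $t>0$ put $G=s_0+ts_1Y\in\B'$, so that $G^*G=1+t^2Y^*Y$. The space $GQH$ is closed and $\B$-invariant. Its subspace
\[
GPH=(s_0+ts_1X)PH
\]
is closed, $\A$-invariant and of codimension one.

Let $Gx_t$, with $x_t\in PH$, be the orthogonal projection of $G\xi$ onto $GPH$. Then the normalization $\xi_t$ of $G(\xi-x_t)$ is a cut vector. Since $\xi\perp x_t$,
\[
\|x_t\|^2\le\|Gx_t\|^2=\langle G\xi,Gx_t\rangle=t^2\langle Y\xi,Yx_t\rangle ,
\]
so $\|x_t\|\le t^2\|Y\|^2$. Hence $\xi_t\to s_0\xi$ as $t\to0$. Moreover $\M'\xi_t$ contains
\[
t^{-1}s_1^*G(\xi-x_t)=Y(\xi-x_t),
\]
which tends to $Y\xi$. Take $\xi'=\xi_t$ with $t$ small.
\end{proof}

We have no control over the vector $Y\xi$ itself, but we do control $Y\xi-X\xi$. We therefore move the cut twice, once from each side.

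\begin{proposition}\label{prop:support}
Let $\xi$ be a cut vector, $v\in H$ a unit vector and $0<\eps\le1/2$. There is a $12\eps$-extension with a cut vector $\xi''$ such that
\[
\|\xi''-\xi\|<\eps,\qquad\dist(v,\M'\xi'')<\eps .
\]
\end{proposition}

\begin{proof}
Put $\delta=\eps^2/12$. Lemma~\ref{lem:adjust}, applied to the zero link, gives an extension $(\A_1,\B_1)$ and a link $(X_1,Y_1)$ with defect $\ko v{\eta_1}$, where $\|\eta_1-\xi\|=\delta$. Lemma~\ref{lem:move} applies to this link. As $Y_1$ is now fixed, we can choose the cut vector $\xi'$ so that
\[
\|\xi'-\xi\|<\delta,\qquad\dist(Y_1\xi',\M'\xi')<\delta .
\]

The pair $(Y_1,X_1)$ is a link for $(\B_1,\A_1)$ with defect $\ko{-v}{\eta_1}$, and $\|\eta_1-\xi'\|<2\delta$. Apply Lemma~\ref{lem:adjust} to this link at the cut vector $\xi'$. We obtain an extension $(\B_2,\A_2)$ and a link $(Y_2,X_2)$ with
\[
\|X_2\xi'-X_1\xi'\|\le9\delta/\eps .
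\]
Lemma~\ref{lem:move} gives cut vectors $\xi''$ arbitrarily close to $\xi'$ with $\dist(X_2\xi',\M'\xi'')<\delta$. We take $\xi''$ so close that $\|\xi''-\xi'\|<\delta$ and still $\dist(Y_1\xi',\M'\xi'')<\delta$.

Finally $Y_1\xi'-X_1\xi'=\langle\xi',\eta_1\rangle v$ is within $2\delta$ of $v$. Hence
\[
\dist(v,\M'\xi'')<4\delta+9\delta/\eps<\eps .\qedhere
\]
\end{proof}

\section{Generic pairs and faithful states}\label{sec:baire}

In this section we prove Theorem~\ref{thm:main}. Represent $\M$ in standard form on $H$. Then $\M'$ is properly infinite, every normal state is a vector state, and there is a separating vector $\Omega$.

\subsection{The space of triples}

Consider triples $(a,b,\xi)$ consisting of two self-adjoint contractions in $\M$ and a unit vector in $H$. With the strong topology on operators and the norm topology on vectors, they form a Polish space. Let $\X_0$ be the set of those triples for which there are von Neumann algebras $\A\ni a$ and $\B\ni b$ with $\A\vee\B=\M$ and with a cut at $\xi$. Let $\X$ be the closure of $\X_0$.

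Joint moments depend continuously on the triple. So by Lemma~\ref{lem:cut}, for every $(a,b,\xi)\in\X$ the algebras $W^*(a)$ and $W^*(b)$ have property $(CAC)$ in the vector state of $\xi$.

\begin{lemma}\label{lem:start}
Some triple in $\X_0$ satisfies condition (iv) of Theorem~\ref{thm:main}, with $\varphi$ its vector state.
\end{lemma}

\begin{proof}
Let $\zeta\in H$ represent $\varphi_0$. Let $a_0,b_0$ act on the GNS space $E$ of the algebra they generate, with cyclic vector $e_0$, and let $(P,Q)$ be a cut at $e_0$. After adding a summand on which all four operators vanish, we have $Q\ne1$. On $E\otimes H$ put
\[
\A=\{P\}'\otimes1,\qquad\B=\bigl(\IB(QE)\otimes1\bigr)\oplus\bigl(\IB((1-Q)E)\vt\M\bigr).
\]
These algebras contain $a_0\otimes1$ and $b_0\otimes1$ respectively, and $(P\otimes p_\zeta,Q\otimes p_\zeta)$ is a cut at $e_0\otimes\zeta$. The subspaces $(1-P)E$ and $QE$ span $E$ and both contain $e_0$, so $\{P\}'\vee\{Q\}'=\IB(E)$. Since $Q\neq 1$, it follows that $\A\vee\B=\IB(E)\vt\M$.

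Conjugation by the unitaries of Lemma~\ref{lem:U} now yields triples in $\X_0$ with the joint distribution of $(a_0,b_0)$. Their vectors $U_n(e_0\otimes\zeta)$ tend to $\zeta$.
\end{proof}

\begin{remark}[Returning from an extension]\label{rem:return}
Let $(a,b,\xi)\in\X_0$, with algebras $\A,\B$ as above. Suppose that an extension $(\tilde\A,\tilde\B)$ has a cut vector $\tilde\xi$ and self-adjoint contractions $\tilde a\in\tilde\A$ and $\tilde b\in\tilde\B$ with
\[
\|\tilde a|_H-a\|,\ \|\tilde b|_H-b\|,\ \|\tilde\xi-\xi\|\le\eps .
\]
By (E1) and Lemma~\ref{lem:U}, the triples $(U_n\tilde aU_n^*,U_n\tilde bU_n^*,U_n\tilde\xi)$ belong to $\X_0$. For $\zeta\in H$ we have
\[
\|U_n\tilde aU_n^*\zeta-a\zeta\|\to\|\tilde a\zeta-a\zeta\|,\qquad\|U_n\tilde\xi-\xi\|\to\|\tilde\xi-\xi\|,
\]
and similarly for $b$. So these triples lie in any given neighbourhood of $(a,b,\xi)$ if $\eps$ is small and $n$ is large. In addition $\dist(\zeta,\M'U_n\tilde\xi)\to\dist(\zeta,\M'\tilde\xi)$.
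\end{remark}

\subsection{Three generic properties}

\begin{lemma}\label{lem:faithful}
The triples whose vector state is faithful form a dense $G_\delta$ subset of $\X$.
\end{lemma}

\begin{proof}
For a unit vector $v$ and $k\ge1$ the condition $\dist(v,\M'\xi)<1/k$ is open. It is dense by Proposition~\ref{prop:support}, property (E2) and Remark~\ref{rem:return}. Intersect over $k$ and over a countable dense set of unit vectors.
\end{proof}

The next proof uses the familiar device of storing many generators in one matrix, as in \cite{Wo}.

\begin{lemma}\label{lem:generate}
The triples with $W^*(a,b)=\M$ form a dense $G_\delta$ subset of $\X$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of polynomials of norm at most one in the universal unital $C^*$-algebra of two self-adjoint contractions. By Kaplansky's theorem, $\{f(a,b):f\in\mathcal P\}$ is strongly dense in the unit ball of $W^*(a,b)$. Let $(x_j)$ be a sequence of contractions generating $\M$. As $\Omega$ is separating, $W^*(a,b)=\M$ if and only if for all $j,k$ some $f\in\mathcal P$ satisfies $\|(f(a,b)-x_j)\Omega\|<1/k$. This is a $G_\delta$ condition.

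For density take $(a,b,\xi)\in\X_0$ with algebras $\A,\B$, and apply Lemma~\ref{lem:amp} with $E=\ell^2(\mathbb N_0)$. Let $(y_k)_{k\ge1}$ be positive invertible contractions generating $\A$. Choose distinct $t_k\in[-1,1]$ which are not eigenvalues of $b$. For $0<\eps<1$ put
\[
\tilde a=(1-\eps)\,e_{00}\otimes a+\eps\sum_{k\ge1}2^{-k}(e_{0k}+e_{k0})\otimes y_k,\qquad
\tilde b=e_{00}\otimes b+\sum_{k\ge1}t_k\,e_{kk}\otimes1 .
\]
These are self-adjoint contractions in $\tilde\A$ and $\tilde\B$, and their restrictions to $H$ are within $2\eps$ of $a$ and $b$.

The algebra $W^*(\tilde a,\tilde b)$ contains the spectral projections $e_{kk}\otimes1$ of $\tilde b$. Hence it contains $e_{0k}\otimes y_k$ and, by polar decomposition, $e_{0k}\otimes1$. So it contains $\tilde\A$, and therefore $W^*(\tilde a,\tilde\B)=\tilde\A\vee\tilde\B$.

Now repeat the construction for $(\tilde\B,\tilde\A)$ and the elements $\tilde b,\tilde a$. The two resulting elements generate
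\[
\IB(E)\vt W^*(\tilde\B,\tilde a)=\IB(E)\vt(\tilde\A\vee\tilde\B),
\]
which is the whole algebra of the second extension. Remark~\ref{rem:return} completes the proof.
\end{proof}

\begin{lemma}\label{lem:atoms}
The triples for which the distributions of $a$ and $b$ have no atoms form a dense $G_\delta$ subset of $\X$.
\end{lemma}

\begin{proof}
By symmetry and Baire's theorem it suffices to treat $a$. The probability measures on $[-1,1]$ having an atom of mass at least $1/k$ form a weakly closed set. So the condition is $G_\delta$.

For density apply Lemma~\ref{lem:amp} with $E=L^2[0,1]$ and $e_0=1$. Let $s$ be multiplication by the variable, and put $\tilde a=(1-\eps)\,1\otimes a+\eps\,s\otimes1$ and $\tilde b=b\oplus0$. The distribution of $\tilde a$ at $e_0\otimes\xi$ is a classical convolution with a uniform distribution, so it has no atoms. Apply Remark~\ref{rem:return}.
\end{proof}

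\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (ii) holds on all of $\X$. Condition (iv) defines an open subset of $\X$, which is nonempty by Lemma~\ref{lem:start}. By Baire's theorem this subset meets the intersection of the dense $G_\delta$ sets from Lemmas~\ref{lem:faithful}, \ref{lem:generate} and~\ref{lem:atoms}. Any triple in the intersection has all the required properties.
\end{proof}

\section{Examples}\label{sec:ex}

The pairs given by Baire's theorem are not explicit. We close with two examples in II$_1$ factors where everything can be written down.

\subsection{One conditional expectation is not enough}

Let $a,b$ be free standard semicircular elements for a trace $\tau$. Let $f\in W^*(a)$ be positive, invertible and non-scalar, with $\tau(f)=1$. The faithful state $\varphi=\tau(f\,\cdot\,)$ of \cite{FNS} has property $(CAC)$, as recalled in the introduction. It is preserved by the $\tau$-preserving expectation onto $W^*(a)$. The elements $b$ and $x=f-\tau(f^2)$ are $\varphi$-centered, but
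\[
\varphi(bxb)=\tau(x)=1-\tau(f^2)\ne0 .
\]
So both expectations are needed in Proposition~\ref{prop:exp}.

\subsection{Two conjugate subalgebras}

Let $\N$ be a diffuse von Neumann algebra with a faithful normal tracial state $\tau$. Fix $0<r<1$, and let $u$ be a unitary free from $\N$ with $\tau(u^k)=r^{|k|}$. On the tracial free product $\M=\N*W^*(u)$ consider the faithful state
\[
\varphi=\tau(\xi^*\,\cdot\,\xi),\qquad\xi=\frac{1-ru}{\sqrt{1-r^2}} .
\]

\begin{proposition}
The subalgebras $\N$ and $u\N u^*$ have property $(CAC)$ with respect to $\varphi$. They generate $\M$, so they are unitarily conjugate inside the algebra they generate. They are not conditionally free with respect to $(\varphi,\psi)$ for any state $\psi$.
\end{proposition}

\begin{proof}
The distribution of $u$ has density $(1-r^2)/|1-rz|^2$ on the circle, so the vectors $u^k\xi$, $k\in\mathbb Z$, are orthonormal. For $k<0$ they are $\tau$-centered. Let $L_0=[u^k\xi:k<0]$, and let $L\subseteq L^2(\M,\tau)$ be the closed span of the alternating centered words whose last letter lies in $L_0$. Then $L$ is $\N$-invariant, $L\ominus L_0$ reduces $u$, and $uL_0=L_0\oplus\IC\xi$. Hence $L\oplus\IC\xi=uL$ is invariant under $u\N u^*$, and Lemma~\ref{lem:cut} applies.

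Let $w_n\in\N$ be unitaries tending weakly to zero. By freeness $w_n^*(u-r)w_n\to0$ weakly. Thus $w_n^*\cdot uw_nu^*\to ru^*$ weakly, and $u\in\N\vee u\N u^*$.

Finally let $x,y\in\N$ be self-adjoint and centered. Writing $u^*=r+(u^*-r)$ in \eqref{eq:beta} and using freeness, we find
\[
\beta_2(x,x)=\tau(x^2),\qquad
\beta_3(x,uyu^*,x)=\langle yu^*x\xi,u^*x\xi\rangle=r^2\tau(yx^2).
\]
Conditional freeness would give $\beta_3(x,uyu^*,x)=\psi(uyu^*)\,\beta_2(x,x)$, by \cite[Propositions~2.5 and~2.10]{CLS}. Take for $y$ a symmetry of trace zero. As $x\neq0$ is supported under one or the other spectral projection of $y$, the ratio $\beta_3/\beta_2$ equals $r^2$ or $-r^2$. This is a contradiction.
\end{proof}

Here $\|u-1\|_2^2=2-2r$ can be made arbitrarily small. Thus any two subalgebras of $\N$, even two equal ones, acquire property $(CAC)$ in a faithful normal state after one of them is rotated by a unitary of a larger algebra which is arbitrarily close to $1$ in $L^2(\tau)$.

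\end{document}
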